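# Faster algorithms for the worst-case violation of due dates under budget uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fixed sequence of $n$ jobs with release and due dates is given, and an adversary may lengthen at most $\Gamma$ of them. Malheiros, Pessoa, Poss and Subramanian computed in $O(n^2\Gamma)$ time the worst-case total tardiness and the worst-case number of tardy jobs, the latter with or without time warp. For the total time warp they needed $O(n^2\Gamma^2)$. We solve both counting problems in $O(n^2\log^3\Gamma)$ time and the total time warp problem in $O(n\Gamma)$. Using recent subcubic $(\min,+)$ matrix products as a black box, we also obtain $O(n\Gamma^{1-c})$ for the total time warp and $O(n^2\Gamma^{1-c}\log U)$ for the total tardiness. Here $c>0$ is a very small constant and $U$ is twice the ratio of the largest to the smallest positive deviation, so the last bound is an improvement only when $\log U=o(\Gamma^c)$. We also reduce $(\max,+)$-convolution to two of the four problems.

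*Keywords:* robust optimization, budget uncertainty, due dates, time warp, dynamic programming

## 1. Introduction

Jobs $[n]=\{1,\dots,n\}$ are processed in this order. Job $i$ has release date $r_i$, due date $d_i$ and processing time $\bar p_i+\delta_i\hat p_i$, where $\hat p_i\ge0$ is its deviation. A *scenario* is a vector $\delta\in\{0,1\}^n$, and $\Delta_\Gamma$ is the set of scenarios with at most $\Gamma$ ones.

Job 1 starts at $r_1$. The later completion times in the *basic* and *time-warp* models are

$$t_i^B=\max(t_{i-1}^B,r_i)+\bar p_i+\delta_i\hat p_i,\qquad t_i^{TW}=\max(\min(t_{i-1}^{TW},d_{i-1}),r_i)+\bar p_i+\delta_i\hat p_i .$$

In model $M\in\{B,TW\}$, job $i$ is *tardy*, or *fails*, if $t_i^M>d_i$. Let $\phi^M(\delta)$ be the number of failures, and let $\tau^M(\delta)=\sum_i(t_i^M-d_i)^+$. We study the maximization of $\phi^B$, $\phi^{TW}$, $\tau^B$ and $\tau^{TW}$ over $\Delta_\Gamma$. We assume $2\le\Gamma\le n$ and count arithmetic operations and comparisons at unit cost.

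### 1.1. Motivation

These problems are solved many times within algorithms for robust scheduling and routing [1]. Maximizing $\tau^B$ is the separation step of exact methods for robust total tardiness [3]. Time warp is a standard penalty in local search for routing with time windows [4, 5], and its worst case measures the infeasibility of a candidate route.

The recursion of Agra et al. [2] decides in $O(n\Gamma)$ time whether any violation is possible. Malheiros et al. [1] proved that the largest violation can also be found in polynomial time. To our knowledge, their running times have not been improved.

### 1.2. Contributions

Let $\varepsilon\in(0,1)$ be such that the $(\min,+)$ product, or equivalently the $(\max,+)$ product, of two real $m\times m$ matrices can be computed in $O(m^{3-\varepsilon})$ time. Alman and Vassilevska Williams [6, Theorem 2] achieve $\varepsilon=0.002$ with a Las Vegas algorithm, and the deterministic algorithm of [7] allows $\varepsilon=0.006$. Let $U$ be twice the ratio of the largest to the smallest positive deviation, with $U=2$ if all deviations vanish.

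**Theorem 1.** *The optimal value and an optimal scenario can be computed within the following bounds.*

| Objective | Bound in [1] | Without matrix products | With matrix products |
|---|---|---|---|
| $\phi^B$, $\phi^{TW}$ | $O(n^2\Gamma)$ | $O(n^2\log^3\Gamma)$ | – |
| $\tau^B$ | $O(n^2\Gamma)$ | – | $O(n^2\Gamma^{1-\varepsilon/32}\log U)$ |
| $\tau^{TW}$ | $O(n^2\Gamma^2)$ | $O(n\Gamma)$ | $O(n\Gamma^{1-\varepsilon/2})$ |

*The algorithms are deterministic, except possibly for the matrix product subroutine.*

For $\Gamma=\Theta(n)$, three problems that took cubic or quartic time now take nearly quadratic time. The gain for $\tau^B$ is much smaller and requires $\log U=o(\Gamma^{\varepsilon/32})$. It is a polynomial factor when, for instance, $\Gamma=n^{\Omega(1)}$ and the deviations are polynomially bounded integers. The last column is of theoretical interest only.

Propositions 4 and 9 show that a polynomial improvement over $n^2$ for $\phi^B$, even with $\Gamma=2$, or over $n\Gamma$ for $\tau^{TW}$, yields a truly subquadratic algorithm for $(\max,+)$-convolution. Such algorithms have existed since [6], so these reductions transfer exponents but do not prove optimality.

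We start from the value functions of [1]. The data structure of Section 2 adapts ideas from shortest path maps [8] and kinetic data structures [9]. Section 3 uses concave convolution by matrix searching [10, 11]. Section 4 builds on the decomposition of time warp into intervals found in [1].

**Notation.** Subtracting $\sum_{j<i}\bar p_j$ from $r_i$, and $\sum_{j\le i}\bar p_j$ from $d_i$ and $t_i$, changes no violation. We therefore assume $\bar p=0$ and write $p_i=\hat p_i$ and $p(A)=\sum_{i\in A}p_i$. For $s\le i$, let $Q_{s,i}(k)$ be the largest sum of at most $k$ numbers among $p_{s+1},\dots,p_i$, with $Q_{s,i}(k)=-\infty$ for $k<0$. This function is concave on $k\ge0$.

## 2. Number of failures

Let $e_i$ be the time passed on to job $i+1$. Thus $e_0=r_1$, while $e_i=t_i$ in model $B$ and $e_i=\min(t_i,d_i)$ in model $TW$. For integers $\alpha$ and $\gamma\le\Gamma$, let $V_i^\alpha(\gamma)$ be the largest $e_i$ over the scenarios with at most $\gamma$ deviations and *at least* $\alpha$ failures in $[i]$, or $-\infty$ if there is none. This variant of the table in [1, Section 2] is nondecreasing in $\gamma$ and nonincreasing in $\alpha$. The optimum is the largest $\alpha$ with $V_n^\alpha(\Gamma)>-\infty$.

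We call $V_i^\alpha$ a *row*, and after job $i$ we keep the rows with $i-n\le\alpha\le n$. Job $i$ transforms them in three steps.

1. Replace every finite entry smaller than $r_i$ by $r_i$.
2. *Advance* every row $y$ to $T_iy$, where $T_iy(\gamma)=\max\{y(\gamma),\,y(\gamma-1)+p_i\}$. Call the resulting rows $Y^\alpha$.
3. Let $c_\alpha$ be the first index with $Y^\alpha(c_\alpha)>d_i$, or $\Gamma+1$ if there is none. For $\gamma<c_{\alpha-1}$, set $V_i^\alpha(\gamma)=Y^\alpha(\gamma)$. For $\gamma\ge c_{\alpha-1}$, set it to $Y^{\alpha-1}(\gamma)$ in model $B$ and to $d_i$ in model $TW$.

Indeed, $Y^\alpha(\gamma)$ is the largest $t_i$ with budget $\gamma$ and at least $\alpha$ failures in $[i-1]$. A scenario counted in $V_i^\alpha(\gamma)$ has at least $\alpha-1$ such failures. If $Y^{\alpha-1}(\gamma)>d_i$, the scenario attaining this value fails at $i$ and is optimal. Otherwise, no scenario counted in $Y^{\alpha-1}(\gamma)$ fails at $i$, so $\alpha$ earlier failures are needed.

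Since $c_{\alpha-1}\le c_\alpha$, no entry is used twice in step 3. Steps 1 and 3 therefore consist of $O(1)$ searches and edits per row. A *search* finds the first entry exceeding a given number. An *edit* cuts a row, joins two fragments, creates a constant fragment or discards a fragment. Entries always keep their index $\gamma$. It remains to carry out step 2 without visiting the entries.

We process the jobs in phases of at most $\Gamma$ jobs, and write all rows explicitly between phases. Within a phase, jobs are numbered from 1, and *stage* $i$ lasts from advance $i$ to advance $i+1$.

The finite entries of each row are partitioned into intervals of indices called *pieces*. Each piece has an *anchor* $(s,c,v)$, and its *curve* at stage $i\ge s$ is $f_i(\gamma)=v+Q_{s,i}(\gamma-c)$. Note that $f_i=T_if_{i-1}$ for $i>s$. We maintain the following invariant for every index $\gamma$ of a piece with current curve $f$ in a row $y$:

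$$f(\gamma)=y(\gamma),\qquad f(\gamma-1)\le y(\gamma-1),\qquad f(\gamma+1)\le y(\gamma+1). \tag{1}$$

The last condition is omitted for $\gamma=\Gamma$.

Rows are nondecreasing, so a constant piece with first index $c$ and value $v$, created at stage $s$ with anchor $(s,c,v)$, satisfies (1). At the start of a phase, every finite entry forms such a piece. When a row is cut, each finite entry next to the cut also becomes such a piece, and the remaining parts of the old pieces keep their anchors. All other surviving entries keep both neighbors. Hence steps 1 and 3 preserve (1), and each edit creates $O(1)$ pieces.

In advance $i$, the *parent* of $\gamma$ is $\gamma-1$ if $y(\gamma-1)+p_i>y(\gamma)$, and is $\gamma$ otherwise. Each finite entry joins the piece of its parent. The parent map is nondecreasing, so the pieces remain intervals in the same order, although some may become empty.

**Proposition 1.** *An advance preserves (1).*

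*Proof.* Let $f$ be the curve of the parent of $\gamma$, and write $T=T_i$ and $p=p_i$.

Suppose the parent is $\gamma$. Then (1) gives $f(\gamma)\ge f(\gamma-1)+p$, and concavity gives $f(\gamma-1)\ge f(\gamma-2)+p$. So $Tf(\gamma)=f(\gamma)=Ty(\gamma)$ and $Tf(\gamma-1)=f(\gamma-1)\le Ty(\gamma-1)$. The condition at $\gamma+1$ holds because $f\le y$ at $\gamma$ and $\gamma+1$.

Suppose the parent is $\gamma-1$. Then $f(\gamma)<f(\gamma-1)+p$, and concavity gives $f(\gamma+1)<f(\gamma)+p$. So $Tf(\gamma)=f(\gamma-1)+p=Ty(\gamma)$ and $Tf(\gamma+1)=f(\gamma)+p\le Ty(\gamma+1)$. The condition at $\gamma-1$ holds because $f\le y$ at $\gamma-2$ and $\gamma-1$. □

We next predict how the pieces move. The *record* of a piece $P$, made at a stage $s$, stores the current index sets and anchors of $P$, of its left neighbor $A$ and of its right neighbor $C$. It is renewed whenever an edit changes one of these three pieces, or the neighbors of $P$ change. Let $y_s$ be the row when the record is made. For $X\in\{A,P,C\}$ with stored index set $[l_X,u_X]$, define

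$$X_i(\gamma)=\max_{l_X\le c\le u_X}\ y_s(c)+Q_{s,i}(\gamma-c)\qquad(i\ge s), \tag{2}$$

and let $X_i\equiv-\infty$ for a missing neighbor. Then $X_i=T_iX_{i-1}$ for $i>s$. Put

$$J_i=\{\gamma\le\Gamma:\ P_i(\gamma)\ge A_i(\gamma),\ P_i(\gamma)>C_i(\gamma)\}.$$

**Proposition 2.** *The following statements hold, with (a) applying to the neighbors that exist.*

*(a) $P_i-A_i$ is nondecreasing on $\gamma\ge l_P$, and $C_i-P_i$ is nondecreasing on $\gamma\ge l_C$.*

*(b) If $i>s$ and $J_i\ne\emptyset$, then $J_{i-1}\ne\emptyset$.*

*(c) If no renewal is required before advance $i$, the index set of $P$ just after this advance is $J_i$.*

*Proof.* (a) Let $c$ attain $A_i(\gamma+1)$ and let $c'$ attain $P_i(\gamma)$, so that $c<c'\le\gamma$. With $Q=Q_{s,i}$, concavity gives

$$A_i(\gamma+1)-A_i(\gamma)\le Q(\gamma+1-c)-Q(\gamma-c)\le Q(\gamma+1-c')-Q(\gamma-c')\le P_i(\gamma+1)-P_i(\gamma).$$

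The pair $P,C$ is treated in the same way.

(b) Let $\gamma\in J_i$, and write $P_i(\gamma)=P_{i-1}(\gamma-k)+kp_i$ with $k\in\{0,1\}$. Since $X_i(\gamma)\ge X_{i-1}(\gamma-k)+kp_i$ for $X=A,C$, we get $\gamma-k\in J_{i-1}$.

(c) While the record is in force, the row at stage $j$ equals $X_j$ on the current index set of $X$. It is at most $X_j$, as we see by following parents back to stage $s$. It is at least $X_j$ because it equals the curve $f_j$ of $X$, and $f_j(\gamma)\ge f_s(c)+Q_{s,j}(\gamma-c)$ for every $c$.

Let $\xi_j$ be the first $\gamma\in[l_P,\Gamma]$ with $P_j(\gamma)\ge A_j(\gamma)$, or $\Gamma+1$ if there is none. We show by induction that $\xi_j$ is the first index belonging to $P$ or to a piece on its right, again with $\Gamma+1$ meaning none. If $A$ is missing, both indices stay at $l_P$. Otherwise $\xi_s=l_P$, because $y_s$ is nondecreasing.

Let $y$ be the row before advance $j$, and let $z=\xi_{j-1}$. Both pieces are still nonempty, so $y(z-1)=A_{j-1}(z-1)$ and $y(z)=P_{j-1}(z)$. By (a), $A_{j-1}>P_{j-1}$ on $[l_P-1,z-1]$ and $A_{j-1}\le P_{j-1}$ from $z$ on. Hence $\xi_j\in\{z,z+1\}$, and $A_j(z)>P_j(z)$ holds exactly when $y(z-1)+p_j>y(z)$. This is the rule by which index $z$ joins $A$, which completes the induction.

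The same argument for $P,C$ locates the right end of $P$. By (a), the indices between the two boundaries form $J_i$. □

**Proposition 3.** *Both $\phi^B$ and $\phi^{TW}$ can be maximized in $O(n^2\log^3\Gamma)$ time.*

*Proof.* Rank the deviations of the phase in decreasing order. In $O(\Gamma^2)$ time, tabulate for all $i,k$ the number and the sum of the deviations with index at most $i$ and rank at most $k$. A binary search over ranks then evaluates any $Q_{s,i}(k)$ in $O(\log\Gamma)$ time.

The same time suffices for (2). Let $X$ have anchor $(s_0,c_0,v)$ and let $\gamma\ge l_X$. The function $Q_{s_0,s}(c-c_0)+Q_{s,i}(\gamma-c)$ is concave in $c\in[c_0,\gamma]$. It is maximized at $c_0+k$, where $k$ counts the indices at most $s$ among the $\min(\gamma-c_0,i-s_0)$ largest of $p_{s_0+1},\dots,p_i$. The point of $[l_X,u_X]$ nearest to $c_0+k$ therefore attains (2).

By Proposition 2(a), binary search finds the ends of $J_i$ in $O(\log^2\Gamma)$ time. By (b), a further binary search finds in $O(\log^3\Gamma)$ time the first advance of the phase, if any, for which $J_i$ is empty. Whenever a record is made, we move its piece to a list attached to that advance.

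The pieces of each row are stored in order in a balanced tree, which supports splits and joins in $O(\log\Gamma)$ time. A search, the reading of an entry, or the location of a cut inspects $O(\log\Gamma)$ pieces and takes $O(\log^3\Gamma)$ time. To perform advance $i$, we delete the pieces in its list and renew the records of their surviving neighbors. The index sets needed for these renewals are first read from the old records. This is correct by (c).

A phase makes $O(n\Gamma)$ searches and edits and creates $O(n\Gamma)$ pieces. Each piece is deleted at most once, and each edit or deletion causes $O(1)$ renewals. A phase thus takes $O(n\Gamma\log^3\Gamma)$ time, and there are $O(n/\Gamma)$ phases.

To recover a scenario, we log all changes and undo them in reverse order. Tracing steps 1–3 backwards reads $O(1)$ entries per job. □

We now relate the quadratic dependence on $n$ to convolution. Given integer sequences $a,b,c$ indexed by $0,\dots,m-1$, the problem MaxConv UpperBound asks whether there is a *violating pair*, that is, indices with $i+j<m$ and $a_i+b_j>c_{i+j}$. A truly subquadratic algorithm for this problem gives one for $(\max,+)$-convolution [12, Theorem 7]. As in [12], we add suitable affine functions of the index, so that all three sequences are increasing and take values in $(0,Z)$ for some integer $Z$.

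**Proposition 4.** *MaxConv UpperBound reduces in linear time to maximizing $\phi^B$ with $n=3m$ and $\Gamma=2$.*

*Proof.* All release dates are zero. There are three consecutive groups of $m$ jobs, whose pairs $(p,d)$ are $(a_i,0)$, then $(2Z+b_j,2Z)$, and then $(0,2Z+c_k)$.

If one of the first two groups contains no deviation, none of its jobs fails, so there are at most $2m$ failures. Deviating job $i$ of the first group and job $j$ of the second gives

$$(m-i)+(m-j)+|\{k:c_k<a_i+b_j\}|$$

failures. This exceeds $2m$ exactly when $(i,j)$ is a violating pair. □

## 3. Tardiness with the basic model

Following [1, Section 3], let $F_i(\gamma,\beta)$ be the maximum of $\sum_{j\le i}(t_j-d_j)^++\beta t_i$ with at most $\gamma$ deviations. It is convex in $\beta$, and the optimum is $F_n(\Gamma,0)$. Starting from $F_0(\gamma,\beta)=\beta r_1$, with value $-\infty$ for negative budgets, their recurrence reads

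$$F_i(\gamma,\beta)=\max_{\delta,\sigma\in\{0,1\}}\Big[\max\{F_{i-1}(\gamma-\delta,\beta+\sigma),\ F_{i-1}(\gamma-\delta,0)+(\beta+\sigma)r_i\}+(\beta+\sigma)\delta p_i-\sigma d_i\Big]. \tag{3}$$

Only the integers $0\le\beta\le n-i$ are needed. The completion time that attains $F_i(\gamma,\beta)$ need not increase with $\gamma$, which prevents the use of Section 2. We recover this monotonicity inside the components of an auxiliary graph. Large components are then handled by concave convolutions and small ones by matrix products.

Let $b=\lfloor\Gamma^{1/8}\rfloor$. We may assume $b\ge2$, since otherwise (3) is fast enough. We apply (3) to the first $n\bmod b$ jobs and process the others in blocks of $b$. Fix a block and renumber its jobs $1,\dots,b$. We know the table $F_0$ at its start for $\beta\le N$, where $b\le N\le n$, and we need $F_b$ for $\beta\le N-b$.

All entries $F_j(\gamma,\beta)$ with $\beta\le5b^2$ are computed by (3) in $O(b^3\Gamma)$ time. The other values of $\beta$ are covered by at most $n/b^2$ *ranges*

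$$I=\{\beta_0+1,\dots,\beta_0+b^2\},\qquad\beta_0\in\{5b^2,6b^2,\dots\}.$$

For each range we put $\beta_1=\beta_0+2b^2$.

A *label* is a pair $(\tau,x)$ of a tardiness and a time, and its value at $\beta$ is $\tau+\beta x$. *Pushing* it through job $j$ with decision $\delta$ gives

$$\big(\tau+(x+\delta p_j-d_j)^+,\ x+\delta p_j\big).$$

Let $\mathcal L_\gamma$ consist of the $N$ labels that describe the lines through consecutive points of the sequence $F_0(\gamma,\cdot)$, and let $L_\gamma(\beta)$ be their best value at $\beta$. By convexity, $L_\gamma(\beta)=F_0(\gamma,\beta)$ for $\beta=0,\dots,N$, and an optimal label is available in constant time for every integer $\beta\ge0$.

Below, $A$ is the set of pushed jobs that deviate, and it contains only jobs with $p_j>0$. We define two functions.

- $G(\gamma,\beta)$ is the best value at $\beta$ obtained by pushing a label of $\mathcal L_{\gamma-|A|}$ through jobs $1,\dots,b$.
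- $R(\gamma,\beta)$ is the best value at $\beta$ obtained by pushing $(F_{j-1}(\gamma-|A|,0),\,r_j)$ through jobs $j,\dots,b$, for some $j\in[b]$.

Expanding the positive parts gives

$$G(\gamma,\beta)=\max_{g,a}\ L_{\gamma-g}(\beta+a)+W_1(g,a,\beta),\qquad R(\gamma,\beta)=\max_{j,g}\ F_{j-1}(\gamma-g,0)+E_j(g,\beta), \tag{4}$$

where $E_j(g,\beta)=\max_a\{(\beta+a)r_j+W_j(g,a,\beta)\}$ and

$$W_j(g,a,\beta)=\max_{\substack{A,S\subseteq[j,b]\\|A|=g,\ |S|=a}}\ \sum_{k\in A}\big(\beta+|S\cap[k,b]|\big)p_k-\sum_{k\in S}d_k .$$

For each $\beta$, a backward recursion over $(j,g,a)$ computes these tables, together with $p(A)$ for a maximizer. This takes $O(nb^3)$ time in total.

We have $F_b=\max(G,R)$ for $\beta\le N-b$. Indeed, (4) shows that $G$ is unchanged there if the sets $\mathcal L_\gamma$ are replaced by the labels of actual scenarios. A scenario that never waits for a release date in the block is then counted exactly in $G$. Any other scenario is counted exactly in $R$, through its last wait. Conversely, every term of $G$ or $R$ uses times that are at most the true completion times of a scenario within the budget.

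Two observations will be used repeatedly. First, suppose that $A$ is optimal for $G(\gamma,\beta)$ or $R(\gamma,\beta)$, that $k\in A$, and that $l\notin A$ is a pushed job. Then

$$\beta p_l\le(\beta+b)p_k, \tag{5}$$

because removing $k$ loses at most $(\beta+b)p_k$ and adding $l$ gains at least $\beta p_l$.

Second, in a fixed set of labels, let $(\tau,x)$ be optimal at $\beta\ge0$ and let $(\tau',x')$ be optimal at $\beta'>\beta$. The two optimality inequalities give

$$x\le x',\qquad0\le\tau-\tau'\le\beta'(x'-x). \tag{6}$$

We will cut the time axis into intervals of the form $(z,z']$, called *cells*, the outer two being unbounded. If there are $K$ cells, the optimal times at $\beta_0$ and $\beta_1$ lie in different cells for at most $3K$ ranges. This follows from (6), since the intervals $[\beta_0,\beta_1]$ of every third range are disjoint.

Finally, the $(\max,+)$ product of an $m\times O(b)$ matrix and an $O(b)\times b$ matrix takes $O((m/b+1)b^{3-\varepsilon})$ time. Entries $-\infty$ are simulated by sufficiently negative numbers.

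**Proposition 5.** *The values of $R$ on all ranges can be computed in $O(n\Gamma b^{1-\varepsilon})$ time.*

*Proof.* Let $(j,A)$ be optimal at some $\beta>b^2$, with $|A|=g$. We claim that

$$Q_{j-1,b}(g-1)<p(A)\le Q_{j-1,b}(g). \tag{7}$$

Only the first inequality for $g\ge1$ needs a proof. Let $q=\min_{k\in A}p_k>0$, take any $A'\subseteq[j,b]$ of size $g-1$, and put $m=|A'\setminus A|\le b$. By (5),

$$p(A')-p(A)\le m(1+b/\beta)q-(m+1)q<0.$$

Cut the time axis at the $O(b^2)$ points $r_j+Q_{j-1,b}(g)$. By (7), the cell of the final time $r_j+p(A)$ leaves at most one possible value $g_j$ of $|A|$ for each $j$.

For each budget and range, find optimal labels at $\beta_0$ and $\beta_1$ from (4), in total time $O(n\Gamma)$. Their times lie in different cells for $O(b^2\Gamma)$ pairs of a budget and a range. We evaluate these pairs directly, in total time $O(b^6\Gamma)$.

For any other pair, (6) places every optimal time for $\beta\in I$ in one known cell. Then

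$$R(\gamma,\beta)=\max_j\ F_{j-1}(\gamma-g_j,0)+E_j(g_j,\beta).$$

For the budgets that share a cell, this is a $(\max,+)$ product with inner index $j$. Summed over the cells, $b$ consecutive values of $\beta$ cost $O((\Gamma/b+b^2)b^{3-\varepsilon})=O(\Gamma b^{2-\varepsilon})$. □

We turn to $G$. By (5), an optimal nonempty set $A$ contains every job with $p_l>2\min_{k\in A}p_k$. Let $\mu$ start at the smallest positive deviation and double until it exceeds the largest. For one of these $O(\log U)$ values, $A$ contains all jobs with $p_j\ge4\mu$ and none with $p_j<\mu$. The last value covers $A=\emptyset$.

We solve this restricted problem for each $\mu$ and take the maximum. The forced jobs are eliminated by shifting the due dates and the budget, and by adding $\beta$ times their total deviation to the result. Taking $\mu$ as the unit of time, and recomputing $W_1$, we may assume from now on that

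$$p_j\in\{0\}\cup[1,4)\qquad(j\in[b]).$$

Consider the grid with nodes $(j,\gamma)$, where $0\le j\le b$ is the *level* and $0\le\gamma\le\Gamma$. It has the arcs $(j-1,\gamma)\to(j,\gamma)$ and, if $p_j>0$, the arcs $(j-1,\gamma-1)\to(j,\gamma)$. Nodes on level 0 are *sources*, and source $(0,\gamma)$ carries the labels $\mathcal L_\gamma$. Nodes on level $b$ are *targets*. The labels of a node are obtained by pushing source labels along paths to it. Their best value satisfies

$$G_j(\gamma,\beta)=\max_{\delta,\sigma}\ G_{j-1}(\gamma-\delta,\beta+\sigma)+(\beta+\sigma)\delta p_j-\sigma d_j, \tag{8}$$

where $\delta$ ranges over the incoming arcs and $\sigma\in\{0,1\}$. We need $G_b=G$.

Fix a range. Using (8), we compute in $O(b^2\Gamma)$ time, for every node $v$, labels $(\tau_v,x_v)$ and $(\tau'_v,x'_v)$ that are optimal at $\beta_0$ and at $\beta_1$. By (6), the *box* $[\tau'_v,\tau_v]\times[x_v,x'_v]$ contains every label of $v$ that is optimal at a point of $(\beta_0,\beta_1)$.

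Let $w=1/(100b)$, and cut the time axis at the $O(b^3)$ points $d_j+kw$ with $j\in[b]$, $k\in\mathbb Z$ and $|kw|\le20b$. We use the following terms.

- A node $v$ is *stable* if $x_v$ and $x'_v$ lie in the same cell.
- A stable node $v$ on level $j\ge1$ is *late* if $x_v>d_j$.
- A target is *regular* if it is stable and so is every grid node from which it can be reached.
- An arc is *kept* if both ends are stable and it pushes some point of the first box into the second box.

Pushing is affine on each of at most two parts of a box, so an arc can be tested in constant time. Let $H$ be the union of all source–target paths of kept arcs. Its components are taken with directions ignored.

**Proposition 6.** *(a) For a regular target and $\beta\in I$, every optimal solution follows a path of $H$, and its tardy jobs correspond exactly to the late nodes of this path.*

*(b) Order the nodes of $H$ on a level $j\ge1$ by budget. The nodes of each component are consecutive, and within a component the late nodes come last.*

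*Proof.* (a) Let $a$ be the number of jobs after $j$ that are tardy in the solution. Keep the rest of the path fixed, and view the final value as a function of the label $(\tau,x)$ on level $j$. It is at least $\tau+(\beta+a)x$ plus a constant, with equality for the label actually used. That label is therefore optimal for its node at $\beta+a\in(\beta_0,\beta_1)$, and lies in the box. Both claims follow.

(b) Call two nodes on level $j$ *related* if they have a common ancestor or a common descendant in $H$. Let $u,v$ be related, with $u$ having the smaller budget. We first show that $x_u>d_j\ge x_v$ is impossible. Assume that it holds.

The two paths to or from the common node form a walk from $u$ to $v$ with at most $2b$ arcs. The time intervals of consecutive boxes are at distance less than 4. By stability, each of them lies on one side of $d_j$, so two consecutive ones lie on opposite sides and are within distance 4 of $d_j$. The time interval of a stable node at distance less than $20b$ from $d_j$ has length at most $w$. Since $4+2b(4+w)<20b$, induction along the walk shows that all its time intervals have length at most $w$. By (6), its tardiness intervals have length at most $\beta_1w\le2\beta_0w$.

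Along either path, push the label optimal at $\beta_0$ from the first node, and compare it with the corresponding label of each later node. An arc increases the time error by at most $2w$, and the tardiness error by at most $4\beta_0w+2bw$. Since $b\le\beta_0/2$, the errors at the last node are

$$\text{at most }1/50\text{ in time, and at most }\beta_0/25+b/50\le\beta_0/20\text{ in tardiness.} \tag{9}$$

Moreover, two pushes of one label through the same jobs, with different decisions, differ in tardiness by at most $4b^2$.

Suppose the common node is a descendant $z$. Let $A_u,A_v$ be the deviation sets of the two paths, so $|A_u|>|A_v|$. Complete $A_v$ with jobs of $A_u$ to a set $C$ of size $|A_u|$. Pushing $(\tau_u,x_u)$ with $C$ gives a label of $z$. By (9), its time is at least $x_v+p(A_v)+1\ge x_z+49/50$. Comparison with the push along $A_u$ shows that its tardiness is at least $\tau_z-\beta_0/20-4b^2$. Its value at $\beta_0$ thus exceeds the optimum of $z$ by at least $0.93\beta_0-4b^2>0$, a contradiction.

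Suppose the common node is an ancestor $z$. Now $|A_u|<|A_v|$, and we complete $A_u$ with jobs of $A_v$ to a set $C$ of size $|A_v|$. Pushing $(\tau_z,x_z)$ with $C$ gives a label of $v$. Its time is at least $x_u+49/50>x_v+49/50$, and its tardiness is at least $\tau_v-\beta_0/20-4b^2$. This gives the same contradiction.

It remains to pass from related nodes to components. Two grid paths cannot change their order without sharing a node, and every node of $H$ lies on a source–target path in $H$. Hence a node of $H$ between two related nodes shares their common ancestor or descendant. Furthermore, two source–target paths of $H$ that meet pass through equal or related nodes on level $j$. So any two nodes of one component on this level are joined by a chain of related pairs. Any two consecutive nodes of $H$ in the interval they span lie within one pair of the chain, and are therefore related. Both claims follow. □

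**Proposition 7.** *The function $\tau^B$ can be maximized in $O(n^2\Gamma^{1-\varepsilon/32}\log U)$ time.*

*Proof.* Fix a block and a value of $\mu$, and let $h=\lceil b^{\varepsilon/4}\rceil$. Building $H$ for all ranges takes $O(n\Gamma)$ time. A component is *small* if it has at most $h^3$ sources, and *large* otherwise. There are three kinds of targets.

*Targets that are not regular.* An unstable node $(j,\gamma)$ reaches only targets with budgets in $[\gamma,\gamma+b]$. We compute these on $I$ by running (8) on the budgets $[\gamma-b,\gamma+b]$, in $O(b^4)$ time. Each of the $O(b\Gamma)$ nodes is unstable for $O(b^3)$ ranges. The total time is $O(b^8\Gamma)=O(n\Gamma)$.

*Regular targets in small components.* By Proposition 6(a), formula (4) need only be evaluated for pairs of a source and a target in the same component. There are $O(h^3\Gamma)$ such pairs per range, and we group them by their budget difference $g$. For fixed $g$ and $b$ consecutive values of $\beta$, the maximization over $a$ is a $(\max,+)$ product whose inner index $\beta+a$ takes at most $2b$ values. All groups together cost $O((h^3\Gamma/b+b)b^{3-\varepsilon})$. The total over all $\beta$ is $O(n\Gamma h^3b^{1-\varepsilon})$.

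*Regular targets in large components.* There are $O(\Gamma/h^3)$ large components. On their nodes, set $\sigma_j(\gamma)=1$ if $(j,\gamma)$ is late and $\sigma_j(\gamma)=0$ otherwise. By Proposition 6(b), each $\sigma_j$ extends to all budgets with $O(\Gamma/h^3)$ changes of value. Let $\tilde G$ be defined by (8) with $\sigma$ fixed to $\sigma_j(\gamma)$. Then $\tilde G_b\le G_b$, and Proposition 6(a) gives equality at the targets under consideration.

We compute $\tilde G$ in jumps of $h$ levels, the last jump possibly being shorter, for the $O(b^2)$ values of $\beta$ required by the range. For the jump from level $j$ to level $j+h$, split the budgets into $O(\Gamma/h^2)$ intervals on which $\sigma_{j+1},\dots,\sigma_{j+h}$ are all constant. The first $h$ budgets of each interval are computed level by level, in $O(h^2)$ time per interval and value of $\beta$.

For the other budgets, all paths within the jump stay in the interval. With $a=\sum_{k=j+1}^{j+h}\sigma_k$, this gives

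$$\tilde G_{j+h}(\gamma,\beta)=\max_g\big\{\tilde G_j(\gamma-g,\beta+a)+q(g)\big\}-\sum_{k=j+1}^{j+h}\sigma_kd_k,$$

where $q(g)$ is the sum of the $g$ largest numbers $(\beta+\sigma_k+\dots+\sigma_{j+h})p_k$ with $j<k\le j+h$ and $p_k>0$. The sequence $q$ is concave and is built in $O(h\log h)$ time. The $(\max,+)$-convolution of an arbitrary sequence with a concave one takes time linear in their total length [10], [11, Lemma 3.2]. A jump therefore costs $O(\Gamma)$ per value of $\beta$, and the total is $O(n\Gamma b/h)$.

By the choice of $h$, the three cases take $O(n\Gamma b^{1-\varepsilon/4})$ time. Summing over the values of $\mu$ and the $O(n/b)$ blocks, and adding the cost of Proposition 5, gives the stated bound.

To recover a scenario, we store the tables at the ends of the blocks and trace (3) backwards. Within a block, the entry being traced depends on $O(b^3)$ entries, which we recompute. □

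## 4. Tardiness with time warp

The algorithm in [1, Section 4] enumerates intervals of jobs and the budget given to each. Both enumerations can be avoided by a change of variables. Fix a scenario, let $u_i=\sum_{j\le i}(t_j-d_j)^+$, and let $z_i=u_i+e_i$, with $e_i$ as in Section 2. Since $e_i+(t_i-d_i)^+=t_i$, we have $z_i=u_{i-1}+t_i$. Starting from $u_0=0$ and $z_0=r_1$, it follows that

$$z_i=\max\{z_{i-1},\ u_{i-1}+r_i\}+\delta_ip_i,\qquad u_i=\max\{u_{i-1},\ z_i-d_i\}. \tag{10}$$

These equations involve only maxima and additions of constants.

**Proposition 8.** *The function $\tau^{TW}$ can be maximized in $O(n\Gamma)$ time, and in $O(n\Gamma^{1-\varepsilon/2})$ time using matrix products.*

*Proof.* Let $z_i^*(\gamma)$ and $u_i^*(\gamma)$ be the separate maxima of $z_i$ and $u_i$ with at most $\gamma$ deviations. Each term in (10) involves only one earlier variable, so exchanging maxima gives

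$$z_i^*(\gamma)=\max_{\delta\in\{0,1\}}\Big[\max\{z_{i-1}^*(\gamma-\delta),\ u_{i-1}^*(\gamma-\delta)+r_i\}+\delta p_i\Big],\qquad u_i^*(\gamma)=\max\{u_{i-1}^*(\gamma),\ z_i^*(\gamma)-d_i\}.$$

The optimum $u_n^*(\Gamma)$ is obtained in $O(n\Gamma)$ time.

For the second bound, we use divide and conquer, as is done for tree sparsity in [12]. Each job acts on $(z^*,u^*)$ through a $2\times2$ matrix of sequences indexed by $\delta\in\{0,1\}$. Here addition is the pointwise maximum and multiplication is $(\max,+)$-convolution. We multiply these matrices along a balanced binary tree and discard indices above $\Gamma$. A subtree with $m$ jobs produces sequences of length at most $\min(m,\Gamma)+1$.

A convolution of length $m$ reduces to $O(\sqrt m)$ products of matrices of order $O(\sqrt m)$ [13], and so takes $O(m^{2-\varepsilon/2})$ time. The total is

$$O\Big(\sum_{2^k\le\Gamma}\frac n{2^k}\,2^{k(2-\varepsilon/2)}+\frac n\Gamma\,\Gamma^{2-\varepsilon/2}\Big)=O(n\Gamma^{1-\varepsilon/2}).$$

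In both algorithms, a scenario is recovered by tracing back the maxima. □

Propositions 3, 7 and 8 prove Theorem 1. We close with a converse to the use of convolution in Proposition 8.

**Proposition 9.** *For every integer $1\le k\le m$, MaxConv UpperBound reduces in $O(m^2/k)$ time to $\lceil m/k\rceil$ instances of maximizing $\tau^{TW}$ with $n=42m$ and $\Gamma=7k$. Hence, for constants $\eta,\theta\in(0,1]$, an $O(n\Gamma^{1-\eta})$ algorithm for the instances with $\Gamma=\Theta(n^\theta)$ solves MaxConv UpperBound in $O(m^{2-\eta\theta})$ time.*

*Proof.* Unfolding (10) shows that $\tau^{TW}(\delta)$ is the maximum, over families of disjoint intervals $[s,t]\subseteq[n]$, of

$$\sum_{[s,t]}\Big(r_s-d_t+\sum_{j=s}^t\delta_jp_j\Big).$$

This is the decomposition underlying [1, Propositions 1 and 3]. Set $p_j=K$, $r_s=K(s-1)+\pi_s$ and $d_t=Kt-\pi'_t$, with $K=1000mZ$. We call $\pi_s$ a *start prize* and $\pi'_t$ an *end prize*. With the prizes chosen below, $K$ exceeds the total prize of any family. The optimum is therefore the largest total prize of a family of total length at most $\Gamma$.

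Extend $a$ and $b$ by zeros and $c$ by $2Z$, which creates no violating pair. For each $q\in\{0,\dots,\lceil m/k\rceil-1\}$, we build one instance from the following gadgets.

- For each $g\in\{0,\dots,q\}$, a *pair gadget* has positions $-(k-1),\dots,6k-2$. For $0\le i,j<k$, position $-i$ has start prize $3Z+a_{gk+i}$, and position $5k-1+j$ has end prize $b_{(q-g)k+j}$.
- One *test gadget* has positions $1,\dots,2k$. Position 1 has start prize $5Z$. For $0\le l\le2k-2$, position $2k-l$ has end prize $-c_{qk+l}$.

Consecutive gadgets are separated by $7k$ jobs, and the instance is padded to $42m$ jobs. All remaining prizes are $-6Z$, so an interval that uses one of them has a negative prize and can be dropped.

Since $\Gamma=7k$, no interval meets two gadgets. A family then contains at most one interval in the pair gadgets, of length $5k+i+j$, and at most one in the test gadget, of length $2k-l$. A single interval has prize less than $5Z$. Two intervals fit exactly when $l\ge i+j$, and their prize is

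$$8Z+a_{gk+i}+b_{(q-g)k+j}-c_{qk+l}.$$

As $c$ is nondecreasing, the optimum exceeds $8Z$ exactly when some pair $(gk+i,\ (q-g)k+j)$ is violating. Every violating pair has this form for one of the values of $q$. The last statement follows by taking $k=\lceil m^\theta\rceil$. □
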